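# The statistical cost of positive semi-definiteness in multi-source differential network recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies recovery of a sparse differential network by the lasso-penalized D-trace loss from multi-source non-paranormal data. Each of two groups has $m$ samples in dimension $d$, collected in sources of size $n$, and the precision matrices differ in at most $s$ entries. To keep the loss convex, the covariance estimates are required to be positive semi-definite. We determine the cost of this requirement for estimators that are computed separately for each group and attain the usual max-norm rate.

We assume bounded eigenvalues, irrepresentability, and a bound on the rows of the inverse Hessian that correspond to edges. For $m\gtrsim s^2\min\{n^2,s\}\log d$ and $d\ge(n^2m)^{1+\delta}$, the smallest edge strength that permits recovery with probability $1-2/d$ has exact order

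$$\Big(1+\sqrt s\,\frac{\log\log(16n)}{n}\Big)\sqrt{\frac{\log d}{m}}.$$

The lower bound needs no computational assumption, and a new estimator attains it. In contrast, the sparse stationary path of the unprojected Kendall's tau estimate succeeds at strength of order $\sqrt{\log d/m}$ for every $n$.

## 1 Introduction

A differential network describes how conditional dependencies change between two states of a system. It can be estimated directly, without assuming that either network is sparse (Zhao, Cai and Li, 2014; Yuan et al., 2017). Nikahd and Motahari (2024) extended the D-trace approach to data pooled from many sources, each with its own unknown monotone transformations. They average Kendall's tau across sources, apply the sine transform, project onto the positive semi-definite (PSD) cone in max norm, and compute the exact lasso path. With their other parameters held fixed, their entrywise error bound has order $s^3\sqrt{\log d/m}$, whatever the number of sources.

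The projection is a standard way to restore convexity. It was developed for rank correlations by Zhao, Roeder and Liu (2014) and for corrupted regression designs by Datta and Zou (2017). It at most doubles the max-norm error, so it appears harmless. Sharper bounds are known for unprojected rank correlations (Han and Liu, 2017; Barber and Kolar, 2018), and support recovery is possible with non-convex losses (Loh and Wainwright, 2017). For a single source, normal scores give a PSD estimate directly (Klaassen and Wellner, 1997; see also arXiv:2612.30003). We know of no earlier lower bound on support recovery that applies to every entrywise accurate PSD estimate.

In this paper, we determine how far the recovery guarantee of Nikahd and Motahari can be improved. We use the regularity conditions of Section 2.2 and the ranges of $m$ and $d$ given in Section 3. There are three contributions.

Regarding limits, we show that sources of bounded size force an edge strength of order $\sqrt{s\log d/m}$. This holds for every PSD estimator that is applied separately to each group and has max-norm error $O(\sqrt{\log d/m})$. It holds even if an oracle selects the point on the solution path.

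Regarding attainability, we reduce the factor $s^3$ to $\sqrt s$ for the original estimator. We also construct a PSD estimator with the optimal dependence on the source size. The cost of convexity is bounded by a constant exactly when $n/\log\log(16n)\gtrsim\sqrt s$.

Regarding the projection, we show that omitting it removes the cost for every source size. Thus the loss is caused by the PSD requirement, and the data do contain the missing information.

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material.

### 1.1 Notations

For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise $\ell_1$ and max norms, and $\|\cdot\|$ is the operator norm. For a vector, $\|\cdot\|$ is the Euclidean norm. The coordinate vectors are $\mathbf e_x$, and $\Sigma^{\circ l}$ is the $l$th entrywise power of $\Sigma$. We identify a matrix with its vectorization. The positive constants $c$ and $C$ may change between occurrences. They depend only on the fixed parameters $L\ge2$, $A\ge1$ and $\delta>0$.

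## 2 Material and methods

### 2.1 Non-paranormal graphical models

A group consists of $N$ independent sources with $n\ge2$ samples each, so that $m=Nn$. The latent samples are independent $\mathrm N(\mathbf 0,\Sigma)$ vectors, where $\Sigma$ is a $d\times d$ correlation matrix. Each source observes each coordinate through its own unknown strictly increasing function. The second group has correlation matrix $\Sigma'$.

Let $\mathbf a\in\mathbb R^n$ contain the expected order statistics of $n$ independent standard normal variables, and define

$$\theta_n=1-\frac{\|\mathbf a\|^2}{n-1}\in(0,1).$$

For example, $\theta_2=1-2/\pi$. The variances of the order statistics sum to $1+(n-1)\theta_n$, and this sum has order $\log\log n$ (Bobkov and Ledoux, 2019, Sections 4 and 6). Hence

$$\theta_n\asymp\frac{\log\log(16n)}{n}.\tag{2.1}$$

### 2.2 Problem setting

Given symmetric estimates $\widehat\Sigma$ and $\widehat\Sigma'$, the lasso-penalized D-trace problem is

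$$\min_\Delta\ \tfrac14\big(\langle\widehat\Sigma\Delta,\Delta\widehat\Sigma'\rangle+\langle\widehat\Sigma'\Delta,\Delta\widehat\Sigma\rangle\big)-\langle\Delta,\widehat\Sigma-\widehat\Sigma'\rangle+\lambda\|\Delta\|_1.\tag{2.2}$$

Its target is $\Delta^*=(\Sigma')^{-1}-\Sigma^{-1}$, whose support we denote by $\mathcal A$. The off-diagonal elements of $\mathcal A$ are the *edges*. A matrix *recovers the network* if it vanishes outside $\mathcal A$ and has the sign of $\Delta^*$ on every edge.

Put $\Gamma=(\Sigma\otimes\Sigma'+\Sigma'\otimes\Sigma)/2$. For $s\ge2$, let $\mathcal P(s,\beta)$ be the set of pairs $(\Sigma,\Sigma')$ satisfying the following conditions.

- **(C1)** Both matrices have eigenvalues in $[1/L,L]$, and $|\mathcal A|\le s$.
- **(C2)** $\|\Gamma_{e,\mathcal A}(\Gamma_{\mathcal A,\mathcal A})^{-1}\|_1\le1-1/L$ for every $e\notin\mathcal A$.
- **(C3)** For every edge $e$, $|\Delta^*_e|\ge\beta$ and row $e$ of $(\Gamma_{\mathcal A,\mathcal A})^{-1}$ has $\ell_1$ norm at most $L$.

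An estimator is *admissible* if it maps the data of one group to a PSD matrix and

$$\mathbb P\big(\|\widehat\Sigma-\Sigma\|_\infty>A\sqrt{\log d/m}\big)\le1/d$$

for all transformations and all $\Sigma$ with eigenvalues in $[1/L,L]$. It may be randomized, and it need not be rank-based or efficiently computable. The same estimator is applied to both groups.

By Lemma 1 of their supplement, the estimator of Nikahd and Motahari is admissible with $A=31$ when its projection tolerance is $31\sqrt{\log d/m}$.

### 2.3 Covariance matrix estimation

Let $\widehat\tau$ be the average of the within-source Kendall's tau matrices. The unprojected estimate is $\tilde\Sigma=\sin(\pi\widehat\tau/2)$, taken entrywise.

We now construct a PSD estimator that projects only a small correction term. If $n>s$, first divide each source into sources of size $s$ and discard the remainders. This keeps at least half of the data. The construction below uses the resulting values of $n$ and $N$.

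Within each source and coordinate, replace the $l$th smallest observation by $a_l$. Let $S$ be the Gram matrix of the resulting columns, divided by $N\|\mathbf a\|^2$. Then $S$ is PSD with unit diagonal, and $\mathbb ES_{xy}=g(\Sigma_{xy})$ for a function $g$ that depends only on $n$. Define

$$t_n=(1-\theta_n+L^2\theta_n)^{-1},\qquad \psi(z)=z-t_ng(z).$$

Let $\tilde Q$ have diagonal $1-t_n$. Its off-diagonal entries are obtained by clipping $\tilde\Sigma_{xy}$ to $[-1+1/L,\,1-1/L]$ and applying $\psi$. Let $\widehat Q$ be a nearest PSD matrix to $\tilde Q$ in max norm. The proposed estimator is

$$\check\Sigma=t_nS+\widehat Q.\tag{2.3}$$

## 3 Results

The lower bound concerns the range

$$m\ge C_0s^2\min\{n^2,s\}\log d,\qquad d\ge(n^2m)^{1+\delta}.\tag{3.1}$$

**Theorem 1.** *There are constants $C_0,c_0,c>0$ with the following property. Assume (3.1) and $\theta_n\sqrt s\ge C_0$, and set*

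$$\beta=c_0\theta_n\sqrt{s\log d/m}.$$

*For every admissible estimator, there are a pair in $\mathcal P(s,\beta)$ and source transformations such that, with probability at least $c\theta_n$, no minimizer of (2.2) at any $\lambda\ge0$ recovers the network.*

The proof is given in Sections S2 and S3.

**Theorem 2.** *There is a constant $C$ such that the following holds when $m\ge Cs^2\log d$ and $(\Sigma,\Sigma')\in\mathcal P(s,\beta)$. Each recovery statement has probability at least $1-2/d$, for a suitable deterministic value $\lambda=\lambda_0$.*

1. *With any admissible estimator, (2.2) has a unique minimizer, which recovers the network if $\beta\ge C\sqrt{s\log d/m}$.*
2. *The estimator (2.3) is admissible for all $A\ge A_0(L)$. With this estimator, (2.2) has a unique minimizer, which recovers the network if $\beta\ge C(1+\theta_n\sqrt s)\sqrt{\log d/m}$.*
3. *With the unprojected estimates, (2.2) has exactly one stationary point with at most $s$ nonzero entries for each $\lambda\ge\lambda_0$. These points form a continuous path starting from zero. The point at $\lambda_0$ recovers the network if $\beta\ge C\sqrt{\log d/m}$.*

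The proof is given in Section S4.

Let $\beta_{\rm PSD}$ be the infimum of the values of $\beta$ for which some admissible estimator, with some possibly data-dependent choice of $\lambda$ and minimizer, recovers every network in $\mathcal P(s,\beta)$ with probability at least $1-2/d$ under all transformations.

**Theorem 3.** *If $A\ge A_0(L)$ and (3.1) holds with $C_0$ sufficiently large, then*

$$\beta_{\rm PSD}\asymp\Big(1+\sqrt s\,\frac{\log\log(16n)}n\Big)\sqrt{\frac{\log d}m}.$$

The proof is given in Section S5.

**Remark 1.** For bounded $n$, the failure probability in Theorem 1 is bounded below by a constant. In this case the original projected estimator has optimal order among admissible estimators, and it is worse than the unprojected estimate by a factor $\sqrt s$.

**Remark 2.** The constant $\kappa_\Gamma$ of Nikahd and Motahari bounds all rows of $(\Gamma_{\mathcal A,\mathcal A})^{-1}$, whereas (C3) bounds only the rows of edges. In our construction one diagonal row is bounded only by $O(\sqrt s)$. We do not claim Theorem 1 for the smaller class in which that row is also bounded by a constant.

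## 4 Conclusion

Under (C1)–(C3) and (3.1), a large sample split into small sources is not equivalent to a homogeneous sample for the D-trace lasso with admissible covariance estimates. The required edge strength grows by a factor of order $1+\theta_n\sqrt s$, although the max-norm rate is unchanged. This factor can be avoided by following the sparse stationary path without projecting. Our lower bound does not cover covariance estimates built jointly from both groups, and unequal source sizes remain to be studied.

# Supplementary Material

## S1 Notation and preliminaries

**Optimality conditions.** Write $E=\widehat\Sigma-\Sigma$ and $E'=\widehat\Sigma'-\Sigma'$, and let $\widehat\Gamma$ be the Hessian of the loss in (2.2). Assume (C1) and $\|E\|_\infty,\|E'\|_\infty\le\mu\le1/s$. Then $\|\widehat\Gamma-\Gamma\|_\infty\le3\mu$. A matrix $\Delta^*+W$ is stationary exactly when

$$\widehat\Gamma W+\xi+\lambda\nu=0,\tag{S1.1}$$

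where $\nu$ is a subgradient of $\|\cdot\|_1$ at $\Delta^*+W$ and $\xi$ is the gradient of the loss at $\Delta^*$. Put

$$H=\Delta^*\Sigma=(\Sigma')^{-1}(\Sigma-\Sigma'),\qquad H'=\Delta^*\Sigma'=\Sigma^{-1}(\Sigma-\Sigma').$$

Expanding the gradient shows that $\xi$ is the symmetric part of $EH'+E'H+E\Delta^*E'-E+E'$. Since $\|\Delta^*\|_1\le Ls$,

$$\xi_{xy}=\tfrac12(EH'+E'H)_{xy}+\tfrac12(EH'+E'H)_{yx}+O(\mu).\tag{S1.2}$$

Each column of $H$ and $H'$ has at most $s$ nonzero entries and Euclidean norm at most $L^2$. Therefore

$$\|\xi\|_\infty\le C\sqrt s\,\mu.\tag{S1.3}$$

**Gaussian facts.** We use three facts.

**(G1)** For standard Gaussian vectors $z,z'$ with cross-covariance $\rho I$, Mehler's formula gives $\mathbb E\phi(z)\phi(z')=\sum_l\rho^l\|\phi_l\|_{L^2}^2$. Here $\phi_l$ is the Hermite component of degree $l$. Under (C1), the Schur product theorem gives $0\preceq\Sigma^{\circ l}\preceq LI$ for $l\ge1$. Also, $|\Sigma_{xy}|\le1-1/L$ for $x\ne y$, so $l|\Sigma_{xy}|^{l-1}\le L$.

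**(G2)** Let $Z_1,\dots,Z_d$ be the columns of a matrix with independent $\mathrm N(\mathbf0,\Sigma)$ rows, where $\Sigma\preceq LI$ is a correlation matrix. For nonnegative functions $f_j$,

$$\mathbb E\prod_jf_j(Z_j)\le\prod_j\big(\mathbb Ef_j(Z_j)^L\big)^{1/L}$$

(Chen, Dafnis and Paouris, 2015, Theorem 1).

**(G3)** For $z\sim\mathrm N(\mathbf0,I_n)$, the vector $B(z)=\mathbb E[z\mid\text{ranks of }z]$ is a uniformly random permutation of $\mathbf a$. It has mean zero and

$$\mathbb EB(z)z^\top=\mathbb EB(z)B(z)^\top=(1-\theta_n)(I-\mathbf1\mathbf1^\top/n).$$

## S2 Proof of Theorem 1

The proof has three parts. Lemma 1 shows that every admissible estimator is biased along some star of weak correlations. Lemma 2 embeds this star in three models. Lemma 3 shows that recovery for all three pairs of models would rule out the bias.

Fix an integer $q$ with $1/2-5/q\ge1/(2+2\delta)$. Set

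$$\theta=\theta_n,\qquad k=\lfloor s/3\rfloor-2,\qquad\mu=A\sqrt{\log d/m},\qquad\rho=q^{-1}\sqrt{\log d/m}.$$

In Sections S2 and S3, $o(1)$ denotes a quantity that tends to zero uniformly as $C_0\to\infty$. The hypotheses force $s,m,d\to\infty$ in this limit. Since $\theta\ge c/n$ and $\theta\ge C_0/\sqrt s$, they also give

$$s\mu=o(\theta),\qquad\mu+s^{3/2}\mu^2=o(\theta\rho\sqrt k).\tag{S2.1}$$

A *star* is specified by a centre $i$, a set $K$ of $k$ other coordinates, and $\varrho\in\{\rho,-\rho\}$. Its leaves are $z_j=\varrho z_i+\sqrt{1-\rho^2}\,\varepsilon_j$ for $j\in K$. The variables $z_i$, the noises $\varepsilon_j$ and all remaining coordinates are independent standard normal. Let $\Sigma_0$ be its correlation matrix and put $\mathbf v=\mathbf1_K/\sqrt k$.

**Lemma 1.** *For every admissible estimator, there are a star and source transformations such that*

$$\mathbb P\big(|\mathbf e_i^\top(\widehat\Sigma-\Sigma_0)\mathbf v|\ge\theta\rho\sqrt k/4\big)\ge c\theta.$$

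The proof is in Section S3. Fix this star, and choose three further coordinates $o,p,p'$. Let $\eta$ be a small absolute constant. By (S2.1), we may assume $k\rho\le\eta$ and $\beta\le\eta/\sqrt k$.

Put $\varrho'=\varrho/(1-\rho^2)$. For $t\in\{-1,0,1\}$, define $\alpha_o$, $\gamma\in(-1,1)$ and $\alpha_i\in[-2\rho,2\rho]$ successively by

$$\alpha_o=\frac{t\eta}{\sqrt k},\qquad\frac{\gamma}{1-\gamma^2}=k\alpha_o\varrho',\qquad\alpha_i=\varrho'\sigma^2,$$

where $\sigma^2=1-\alpha_o^2-\alpha_i^2-2\alpha_o\alpha_i\gamma$. The last equation has a unique solution because $\alpha_i-\varrho'\sigma^2$ is increasing and changes sign on $[-2\rho,2\rho]$.

Let $\Sigma_t$ be the correlation matrix of the following Gaussian model:

- the pair $(z_o,z_i)$ has correlation $\gamma$;
- $z_j=\alpha_oz_o+\alpha_iz_i+\sigma\varepsilon_j$ for $j\in K$;
- the pair $(z_p,z_{p'})$ has correlation $t\beta$ and is independent of the rest;
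- all other coordinates are independent.

For $t=0$ this is the star. Changing the signs of $z_o$ and $z_p$ exchanges $\Sigma_1$ and $\Sigma_{-1}$ and fixes $\Sigma_0$.

Define weights $\omega_{(o,o)}=\sqrt k$ and $\omega_e=1$ for all other entries $e$.

**Lemma 2.** *The pairs $(\Sigma_0,\Sigma_1)$, $(\Sigma_0,\Sigma_{-1})$ and $(\Sigma_1,\Sigma_{-1})$ belong to $\mathcal P(s,\beta)$. For each pair, $(i,o)\notin\mathcal A$, $|\Delta^*_{pp'}|\le3\beta$, and*

$$\sum_{f\in\mathcal A}|(\Gamma-I)_{e,f}|\,\omega_f\le\frac{\omega_e}{10}\quad\text{for all }e,\qquad\sum_{f\in\mathcal A}|\Gamma_{(i,o),f}|\,\omega_f\le Ck\rho.\tag{S2.2}$$

*Proof.* For distinct $j,j'\in K$, the off-diagonal entries of $\Omega=\Sigma_t^{-1}$ are

$$\Omega_{jo}=-\frac{\alpha_o}{\sigma^2},\qquad\Omega_{ji}=-\varrho',\qquad\Omega_{jj'}=0,\qquad\Omega_{io}=k\alpha_o\varrho'-\frac{\gamma}{1-\gamma^2}=0,$$

together with $\Omega_{pp'}=-t\beta/(1-t^2\beta^2)$. Thus the edges are $(o,j)$ for $j\in K$, $(p,p')$, and their transposes. Each has magnitude at least $\beta$, and $|\Delta^*_{pp'}|\le3\beta$. At most $k+4$ diagonal entries differ, so $|\mathcal A|\le3k+6\le s$.

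Let $R$ be the entrywise maximum of $|\Sigma_t-I|$ over $t$. The construction gives

$$R_{oj}\le\frac{2\eta}{\sqrt k},\qquad R_{jj'}\le\frac{9\eta^2}k,\qquad R_{ij}\le3\rho,\qquad R_{io}\le\rho\sqrt k.$$

Let $u_o=1$ and $u_j=k^{-1/2}$ for $j\in K\cup\{i\}$, so that $\|\mathbf u\|^2\le3$. On the block $K\cup\{i,o\}$ we have $R\le C\eta\,\mathbf u\mathbf u^\top$ entrywise, with $C$ absolute. Row $i$ of $R$ is at most $3\rho\sqrt k\,\mathbf u^\top$. The only other nonzero entries are $R_{pp'}=R_{p'p}\le\eta$. This proves (C1) for small $\eta$.

Let $V$ equal $\omega$ on $\mathcal A$ and zero elsewhere. The first sum in (S2.2) is at most $(RV+VR+RVR)_e$. Direct calculation gives $V\mathbf u\le2\sqrt k\,\mathbf u$. For $e=(x,y)$ in the main block, the sum is therefore at most

$$C\eta\sqrt k\,u_xu_y\le C\eta\,\omega_e.$$

It is $O(\eta)$ on the block $\{p,p'\}$ and zero elsewhere. This proves the first inequality for small $\eta$. The sharper bound on row $i$ of $R$ gives the second.

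By a Neumann series, row $e$ of $(\Gamma_{\mathcal A,\mathcal A})^{-1}$ has $\ell_1$ norm at most $10\omega_e/9$. This proves (C3), and it bounds the quantity in (C2) by $1/9$ for $e\ne(o,o)$. The entry $(o,o)$ lies outside $\mathcal A$ only for the pair $(\Sigma_1,\Sigma_{-1})$. For this pair $\mathcal A$ has no diagonal entries, and $\Gamma_{(o,o),\mathcal A}=0$ because $\Sigma_{oj}+\Sigma'_{oj}=0$. ∎

**Lemma 3.** *Suppose that $\|\widehat\Sigma_t-\Sigma_t\|_\infty\le\mu$ for $t=-1,0,1$. Suppose also that, for each of the three pairs, a stationary point of (2.2) at some $\lambda$ recovers the network. Put*

$$b_t=\mathbf e_i^\top(\widehat\Sigma_t-\Sigma_t)\mathbf v,\qquad\epsilon=\beta+\mu+s^{3/2}\mu^2.$$

*Then $|b_0|\le C\epsilon$.*

*Proof.* Fix one pair $(\Sigma_t,\Sigma_{t'})$. Its recovering point is $\Delta^*+W$ with $W$ supported on $\mathcal A$. Since $\sum_{f\in\mathcal A}\omega_f\le2s$, replacing $\Gamma$ by $\widehat\Gamma$ changes the first sum in (S2.2) by at most $6s\mu=o(1)$. Hence (S1.1) and (S1.3) give

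$$|W_f|\le C\omega_f(\sqrt s\mu+\lambda),\qquad\|(\widehat\Gamma-\Gamma)W\|_\infty\le Cs\mu(\sqrt s\mu+\lambda).\tag{S2.3}$$

We first bound $\lambda$. The Hessian $\Gamma$ does not connect the entries in the block $\{p,p'\}$ to the rest of $\mathcal A$. On this block $\xi=O(\mu)$, because columns $p$ and $p'$ of $H$ and $H'$ have at most two nonzero entries. Solving (S1.1) on the block, using (S2.2) and (S2.3), yields

$$\nu_{pp'}W_{pp'}\le-\tfrac89\lambda+Cs\mu\lambda+C\epsilon\le-\tfrac12\lambda+C\epsilon.$$

A correct sign requires $|\Delta^*_{pp'}|+\nu_{pp'}W_{pp'}>0$. Thus $\lambda\le C\epsilon$.

Next, entry $(i,o)$ of (S1.1), together with (S2.2) and (S2.3), gives $|\xi_{io}|\le C\epsilon$. We evaluate $\xi_{io}$ by (S1.2). Since $\|(\Sigma-\Sigma')\mathbf e_i\|\le C\rho\sqrt k$, column $i$ of $H$ and of $H'$ has $\ell_1$ norm $O(k\rho)=O(1)$. Column $o$ of each matrix is constant on $K$ and has at most two other nonzero entries. Consequently,

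$$\big|(\mathbf v^\top H'\mathbf e_o)\,b_t+(\mathbf v^\top H\mathbf e_o)\,b_{t'}\big|\le C\epsilon.\tag{S2.4}$$

For $(t,t')=(0,1)$, call the two coefficients $x_0$ and $x_1$. Then $|x_1|\le L^2$, and

$$x_0=-\mathbf v^\top\Sigma_0^{-1}\Sigma_1\mathbf e_o=-\eta+O(k\rho^2),$$

so $|x_0|\ge\eta/2$. By the sign symmetry, the coefficients for $(0,-1)$ are $-x_0$ and $-x_1$. For $(1,-1)$ we have $\mathbf v^\top\Delta^*=(2\eta/\sigma^2)\mathbf e_o^\top$, so both coefficients equal $2\eta/\sigma^2$. It follows that

$$x_0b_0+x_1b_1,\qquad x_0b_0+x_1b_{-1},\qquad b_1+b_{-1}$$

are all $O(\epsilon)$. Adding the first two and subtracting $x_1$ times the third proves the lemma. ∎

To finish the proof of the theorem, draw three independent groups from $\Sigma_0$, $\Sigma_1$ and $\Sigma_{-1}$. Use the transformations of Lemma 1 for the first. By (S2.1), the bound of Lemma 3 is smaller than $\theta\rho\sqrt k/4$ when $c_0$ is small and $C_0$ is large. With probability at least $c\theta-3/d$, recovery therefore fails at every $\lambda$ for at least one pair. Since $1/d=o(\theta)$, one fixed pair fails with probability at least $c\theta/6$. ∎

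## S3 Proof of Lemma 1

We first reduce to functions of the ranks. We then bound the response of a PSD matrix to one weak correlation. Finally, we show that the other leaves of the star are too well hidden to change this response.

Let $\mathcal C=\{\Phi\succeq0:\|\Phi-I\|_\infty\le2\mu\}$, a compact convex set. Let $\widehat\Sigma^\circ$ equal $\widehat\Sigma$ when $\widehat\Sigma\in\mathcal C$, and $I$ otherwise. Since $\rho\le\mu$, the two agree with probability at least $1-1/d$ under every star. Let $Y_j$ record the within-source ranks of coordinate $j$, and put $Y=(Y_1,\dots,Y_d)$.

**Step 1: reduction to ranks.** We claim that for every $\epsilon'>0$ there are transformations and a $\mathcal C$-valued function $\Phi(Y)$ such that, under every star,

$$\|\mathbb E\widehat\Sigma^\circ-\mathbb E\Phi(Y)\|_\infty\le\epsilon'.\tag{S3.1}$$

The argument follows the use of Ramsey theory for order invariance by Moran, Snir and Manber (1985).

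Let $F$ be the standard normal distribution function. For each latent entry $z$, split $MF(z)$ into its integer and fractional parts. As the integer $M$ tends to infinity, the integer parts within each source and coordinate are distinct with probability tending to one. Also, replacing all fractional parts by independent uniform variables changes the joint law by a vanishing amount in total variation. This holds because cell averages of a density converge to it in $L^1$. There are finitely many stars, so one large $M$ serves for all of them.

An integer array with distinct entries in each source and coordinate is determined by its ranks and by a tuple of $Nd$ subsets of $\mathbb N$, each of size $n$. Add independent uniform $[0,1)$ variables to the array and take the expectation of $\widehat\Sigma^\circ$. For each tuple, this defines a $\mathcal C$-valued function of the ranks. Colour the tuple by this function, rounded to a grid of width $\epsilon'/2$.

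There are finitely many colours. By the product Ramsey theorem (Graham, Rothschild and Spencer, 1990), there are $Nd$ sets of $M$ integers such that all tuples of $n$-subsets drawn from these sets have the same colour. For each source and coordinate, map the integer part increasingly onto the corresponding set and keep the fractional part. These transformations are strictly increasing. Taking $\Phi$ to be the function attached to any one of these tuples proves (S3.1).

Average $\Phi$ over relabellings of the coordinates. This gives a permutation-equivariant function $\bar\Phi$ with values in $\mathcal C$. For fixed $\varrho$, the average of $\mathbb E\Phi_{ij}$ over all stars and all $j\in K$ equals $\mathbb E\bar\Phi_{12}$ under any star with centre $1$ and $2\in K$.

**Step 2: one correlated pair.** The mechanism in this step is the one behind the constant $\pi/2$ in the PSD Grothendieck inequality (see Alon and Naor, 2006).

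Let $\mathbb E_0$ denote expectation under independence. Let $\mathbb E_{\pm}$ denote expectation when only coordinates $1$ and $2$ are correlated, with correlation $\pm\rho$. Write $\ell_\pm(Y_1,Y_2)$ for the corresponding likelihood ratios of the ranks. Let $T$ be the integral operator with kernel $\ell=(\ell_+-\ell_-)/2$, with respect to the uniform law of $Y_1$.

Let $\phi(Y_1)$ have unit $L^2$ norm, and view it as a function of the latent column $Z_1$. For every unit vector $\mathbf h$, (G3) gives

$$\mathbb E\,\phi\,\langle\mathbf h,Z_1\rangle=\mathbb E\,\phi\,\langle\mathbf h,\mathbb E[Z_1\mid Y_1]\rangle\le\sqrt{1-\theta}.$$

Thus $\|\phi_1\|_{L^2}^2\le1-\theta$. By (G1), $\langle\phi,T\phi\rangle=\sum_{l\text{ odd}}\rho^l\|\phi_l\|_{L^2}^2$, and hence

$$\|T\|\le(1-\theta)\rho+\theta\rho^3.\tag{S3.2}$$

Define the $d\times d$ matrix $\Lambda$ by $\Lambda_{xy}=\ell(Y_x,Y_y)$ for $x\ne y$ and $\Lambda_{xx}=0$. The rank likelihood ratio is a conditional expectation of the Gaussian one, so

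$$\mathbb E_0\ell_\pm^q\le(1-\rho^2)^{-m(q-1)/2}\big(1-(q-1)^2\rho^2\big)^{-m/2}\le e^{q^2m\rho^2}=d.$$

It follows that $\mathbb E_0\|\Lambda\|_\infty^2\le d^{6/q}$.

For at most $d$ independent random vectors $w_j$ in a Hilbert space, the inequality of Rudelson (1999) and symmetrization give

$$\Big(\mathbb E\Big\|\sum_jw_j\otimes w_j\Big\|\Big)^{1/2}\le\Big\|\sum_j\mathbb E\,w_j\otimes w_j\Big\|^{1/2}+C\Big(\log d\;\mathbb E\max_j\|w_j\|^2\Big)^{1/2}.$$

Partition the coordinates into nonempty sets $J$ and $J'$. Given $Y_J$, the columns of $\Lambda_{J,J'}$ are independent. Their second-moment matrix is the Gram matrix of the functions $\ell(Y_x,\cdot)$, $x\in J$. These functions are themselves independent and have second-moment operator $T^2$. Apply the inequality first to the columns and then to these functions. This gives

$$\mathbb E_0\|\Lambda_{J,J'}\|\le\sqrt{|J||J'|}\,\|T\|+C\sqrt{d\log d}\;d^{3/q}.$$

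Now choose the partition by independent fair coins. For a unit vector $\mathbf h$,

$$\mathbf h^\top\Lambda\mathbf h=4\,\mathbb E_J\big[\mathbf h_J^\top\Lambda_{J,J'}\mathbf h_{J'}\big]\le2\,\mathbb E_J\|\Lambda_{J,J'}\|.$$

Therefore $\mathbb E_0\lambda_{\max}(\Lambda)\le d\|T\|+Cd^{1/2+4/q}$. By (3.1) and the choice of $q$,

$$d^{-1/2+4/q}\le\frac{d^{-1/q}}{n\sqrt m}=o\big(\theta/\sqrt m\big).\tag{S3.3}$$

The matrix $\bar\Phi$ is PSD with trace at most $(1+2\mu)d$. By equivariance, (S2.1), (S3.2) and (S3.3),

$$\frac{\mathbb E_+\bar\Phi_{12}-\mathbb E_-\bar\Phi_{12}}2=\frac{\mathbb E_0\langle\bar\Phi,\Lambda\rangle}{d(d-1)}\le\frac{1+2\mu}{d-1}\,\mathbb E_0\lambda_{\max}(\Lambda)\le\rho-(1-o(1))\theta\rho.\tag{S3.4}$$

**Step 3: hiding the other leaves.** We use the standard second-moment calculation for sparse mixtures. Consider a star with centre $1$ and leaf $2$. By equivariance, placing the other $k-1$ leaves uniformly at random does not change $\mathbb E\bar\Phi_{12}$.

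Condition on $Z_1$ and $Z_2$. The likelihood ratio of one leaf against an independent column has second moment

$$\kappa=(1-\rho^4)^{-m/2}\exp\Big(\frac{\rho^2\|Z_1\|^2}{1+\rho^2}\Big).$$

With probability at least $1-e^{-m/8}$ we have $\|Z_1\|^2\le2m$, and then $\kappa\le e^{3m\rho^2}=d^{3/q^2}$.

The conditional $\chi^2$ divergence of the mixture from the one-pair model is $\mathbb E\kappa^D-1$, where $D$ is the overlap of two independent placements. Comparing the hypergeometric law with the binomial law bounds this by $\exp(2k^2\kappa/d)-1$. By (S3.3) and $k\le\sqrt m$, the total variation distance is at most

$$Ckd^{-1/2+4/q}+e^{-m/8}=o(\theta).$$

Since $|\bar\Phi_{12}|\le2\mu\le C\rho$, the final bound in (S3.4) also holds under the stars with $\varrho=\pm\rho$.

Put $b=\mathbf e_i^\top(\widehat\Sigma^\circ-\Sigma_0)\mathbf v$, and take $\epsilon'$ sufficiently small in (S3.1). The average of $\operatorname{sign}(\varrho)\,\mathbb Eb$ over all stars is then at most $-\theta\rho\sqrt k/2$. Hence $\mathbb E|b|\ge\theta\rho\sqrt k/2$ for some star. Since $|b|\le3\mu\sqrt k$,

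$$\mathbb P\big(|b|\ge\theta\rho\sqrt k/4\big)\ge\frac{\theta\rho}{12\mu}=\frac{\theta}{12qA}.$$

Replacing $\widehat\Sigma^\circ$ by $\widehat\Sigma$ costs at most $1/d=o(\theta)$. ∎

## S4 Proof of Theorem 2

We first reduce recovery to a bound on $\xi$, using the primal–dual witness method (Wainwright, 2009; Loh and Wainwright, 2017). We then prove a concentration bound for pooled normal scores and treat the three estimators in turn.

**Lemma 4.** *Let $(\Sigma,\Sigma')\in\mathcal P(s,\beta)$ and $\|E\|_\infty,\|E'\|_\infty\le\mu\le1/(54L^3s)$. For every $\lambda>0$ with $\lambda\ge8L\|\xi\|_\infty$, there is exactly one stationary point of (2.2) with at most $s$ nonzero entries. It is the minimizer restricted to $\mathcal A$, and it recovers the network if $\beta>2L\lambda$. For PSD estimates it is the unique global minimizer.*

*Proof.* Every principal submatrix of $\widehat\Gamma$ of size at most $2s$ has eigenvalues at least $L^{-2}-6s\mu\ge L^{-2}/2$. Thus the restricted problem is strictly convex. Let $\Delta^*+W$ be its solution, and put $\zeta=\lambda/(8L)$. Its optimality condition gives $\|W\|_1\le2L^2s(\zeta+\lambda)\le18L^3s\zeta$. Hence $\bar\xi=\xi+(\widehat\Gamma-\Gamma)W$ satisfies $\|\bar\xi\|_\infty\le2\zeta$, and

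$$W_{\mathcal A}=-(\Gamma_{\mathcal A,\mathcal A})^{-1}(\bar\xi_{\mathcal A}+\lambda\nu_{\mathcal A}).$$

By (C2), the gradient outside $\mathcal A$ has magnitude at most $(1-1/L)(\lambda+2\zeta)+2\zeta<\lambda$. The point is therefore stationary. By (C3), $|W_e|\le L(\lambda+2\zeta)\le2L\lambda$ on every edge.

The difference $D$ of two stationary points satisfies $\langle D,\widehat\Gamma D\rangle\le0$, by monotonicity of the subgradient. If both have at most $s$ nonzero entries, this forces $D=0$. For PSD estimates the problem is convex. Strict dual feasibility then confines every minimizer to $\mathcal A$, which gives uniqueness. ∎

**Lemma 5.** *Let $\Sigma$ have eigenvalues in $[1/L,L]$. For every coordinate $x$, unit vector $\mathbf h$ and $y\ge1$, with probability at least $1-4e^{-y}$,*

$$|\mathbf e_x^\top(S-\mathbb ES)\mathbf h|\le C\big(\sqrt{y/m}+ny/m\big).$$

*Proof.* Consider one source. Let $Z$ be its latent matrix, $\bar Z$ the column-centred version, and $B$ the score matrix. Put $U=\bar Z-B$. Each column is $U_j=U(Z_j)$ for a fixed mean-zero function $U(\cdot)$. By (G3),

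$$w:=\mathbb E\|U_j\|^2=(n-1)\theta_n.$$

By (2.1), $c\le w$ and $w^3\le Cn$.

By (G2) and conditional Jensen, $\mathbb E\exp\langle\mathbf t,B\mathbf h\rangle\le\exp(L\|\mathbf t\|^2/2)$. The same bound holds for $\bar Z\mathbf h$. A net argument gives

$$\mathbb P\big(\|B\mathbf h\|+\|\bar Z\mathbf h\|>r\big)\le2e^{-cr^2}\qquad(r\ge C\sqrt n).\tag{S4.1}$$

We show that $X=\langle B_x,B\mathbf h\rangle$ has variance at most $Cn$. Write

$$X=\langle\bar Z_x,\bar Z\mathbf h\rangle-\langle Z_x,U\mathbf h\rangle-\langle Z\mathbf h,U_x\rangle+\langle U_x,U\mathbf h\rangle.$$

The first term has variance $O(n)$.

For the last term, (G1) shows that the matrix $(\mathbb E\langle U_j,U_{j'}\rangle)_{j,j'}$ has norm at most $Lw$. With (S4.1), this gives $\mathbb E\|U\mathbf h\|^4\le Cnw$. The norm $\|U_x\|$ is the distance from the sorted vector $\bar Z_x$ to $\mathbf a$. It is a 1-Lipschitz function of $Z_x$, so $\mathbb E\|U_x\|^4\le Cw^2$. The last term therefore has second moment at most $Cw^{3/2}\sqrt n\le Cn$.

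Both middle terms have the form $\langle Z\mathbf u,U\mathbf v\rangle$ for unit vectors $\mathbf u,\mathbf v$. Put $\mathbf c=\Sigma\mathbf u$ and $G_j=Z\mathbf u-c_jZ_j$, which is independent of $Z_j$. Then

$$\langle Z\mathbf u,U\mathbf v\rangle=\sum_jv_jc_j\langle Z_j,U_j\rangle+\sum_jv_j\langle G_j,U_j\rangle.\tag{S4.2}$$

Here $\langle Z_j,U_j\rangle=\|\bar Z_j\|^2-\langle\mathbf a,\operatorname{sort}Z_j\rangle$ has variance $O(n)$ by the Gaussian Poincaré inequality. Since $\sum_j|v_jc_j|\le L$, the first sum has variance $O(n)$.

For the second sum, replace $U(\cdot)$ by a finite Hermite truncation. Let $\Xi_{jj'}$ be the covariance of corresponding entries of $G_j$ and $G_{j'}$. Two Gaussian integrations by parts give

$$\begin{aligned}\mathbb E\langle G_j,U_j\rangle\langle G_{j'},U_{j'}\rangle={}&\Xi_{jj'}\,\mathbb E\langle U_j,U_{j'}\rangle\\&+(c_{j'}-c_j\Sigma_{jj'})(c_j-c_{j'}\Sigma_{jj'})\,\mathbb E\operatorname{tr}\big[\nabla U(Z_j)\nabla U(Z_{j'})\big].\end{aligned}$$

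The matrix $\Xi$ is PSD with diagonal at most $L$. By the Schur product theorem, the first terms contribute at most $L^2w$ to the variance.

The second term vanishes for $j=j'$. For $j\ne j'$, the Hermite expansion and (G1) bound the expected trace in absolute value by $w\max_l l|\Sigma_{jj'}|^{l-1}\le Lw$. The coefficients sum in absolute value to at most

$$\sum_{j,j'}|v_jv_{j'}|\big(2|c_jc_{j'}|+(c_j^2+c_{j'}^2)|\Sigma_{jj'}|\big)\le2L^2+2L^3.$$

The second sum in (S4.2) thus has variance $O(w)$. Independence of $G_j$ and $Z_j$ gives $L^2$ convergence as the truncation is removed. This proves $\operatorname{Var}X\le Cn$.

Finally, $|X|\le\sqrt n\,\|B\mathbf h\|$. Split $X$ according to whether $\|B\mathbf h\|\le C\sqrt n$. By (S4.1), the part on the complement has sub-Gaussian norm $O(\sqrt n)$. The other part is bounded by $Cn$ and has variance $O(n)$. Apply Hoeffding's and Bernstein's inequalities across the $N$ sources, and divide by $N\|\mathbf a\|^2\ge cm$. ∎

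We now prove the three statements. In each case, take $\lambda_0$ to be $8L$ times the deterministic bound obtained for $\|\xi\|_\infty$, and apply Lemma 4.

*Statement 1.* This follows from admissibility and (S1.3).

For the other two statements we use the bound $\|\widehat\tau-\tau\|_\infty+\|\tilde\Sigma-\Sigma\|_\infty\le C\sqrt{\log d/m}$, where $\tau=\mathbb E\widehat\tau$ (Nikahd and Motahari, 2024, Section S4). Its failure probability, like those of the union bounds below, can be made smaller than any fixed power of $1/d$ by enlarging $C$.

*Statement 2.* We may assume $n\le s$, since subdivision keeps half of the data and $\theta_s\sqrt s\le C$. By (G1) and (G3),

$$g(z)=(1-\theta_n)z+\sum_{l\ge2}g_lz^l,\qquad g_l\ge0,\qquad\sum_{l\ge2}g_l=\theta_n.$$

Since $\Sigma^{\circ l}\preceq LI\preceq L^2\Sigma$, the matrix $Q=\Sigma-t_n\mathbb ES$ is PSD. On the clipping interval, $|\psi'|\le2L^2\theta_n$. Therefore

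$$\|\widehat Q-Q\|_\infty\le2\|\tilde Q-Q\|_\infty\le C\theta_n\sqrt{\log d/m}.$$

Now $\check\Sigma-\Sigma=t_n(S-\mathbb ES)+(\widehat Q-Q)$. Apply Lemma 5 with $y=C\log d$, and note that $n^2\log d\le m$. Taking $\mathbf h$ to be a coordinate vector proves admissibility. Taking $\mathbf h$ proportional to a column of $H$ or $H'$, and using (S1.2), gives

$$\|\xi\|_\infty\le C(1+\theta_n\sqrt s)\sqrt{\log d/m}.$$

*Statement 3.* Let $\varsigma$ be the sign vector of the difference of two samples from one source. By (G2), $\langle\varsigma,\mathbf h\rangle$ has sub-Gaussian norm $O(\|\mathbf h\|)$; compare Barber and Kolar (2018). The same is true of $\varsigma_x\langle\varsigma,\mathbf h\rangle$, which has the same absolute value.

The matrix $\widehat\tau$ is an average, over within-source pairings, of means of $N\lfloor n/2\rfloor\ge m/3$ independent copies of $\varsigma\varsigma^\top$. By Jensen's inequality, $\mathbf e_x^\top(\widehat\tau-\tau)\mathbf h$ has sub-Gaussian norm $O(\|\mathbf h\|/\sqrt m)$.

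For a column $\mathbf h$ of $H$ or $H'$, Taylor expansion gives

$$\mathbf e_x^\top(\tilde\Sigma-\Sigma)\mathbf h=\frac\pi2\sum_j\cos\Big(\frac{\pi\tau_{xj}}2\Big)h_j\,(\widehat\tau-\tau)_{xj}+O\Big(\frac{\sqrt s\log d}m\Big).$$

The coefficient vector in the sum is deterministic and has bounded Euclidean norm. A union bound and (S1.2) give $\|\xi\|_\infty\le C\sqrt{\log d/m}$. The stationary points supplied by Lemma 4 are the solutions of one strictly convex lasso problem on $\mathcal A$. They therefore form a continuous path that is zero for large $\lambda$. ∎

## S5 Proof of Theorem 3

The upper bound follows from statement 2 of Theorem 2 and (2.1). If $\theta_n\sqrt s\ge C_0$, the lower bound follows from Theorem 1, because $c\theta_n>2/d$ under (3.1).

It remains to show that $\beta_{\rm PSD}\ge c\sqrt{\log d/m}$. For $x<y$, consider

$$\Sigma=I+\beta(\mathbf e_x\mathbf e_y^\top+\mathbf e_y\mathbf e_x^\top),\qquad\Sigma'=I-\beta(\mathbf e_x\mathbf e_y^\top+\mathbf e_y\mathbf e_x^\top).$$

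The support is $\{(x,y),(y,x)\}$, and both entries of $\Delta^*$ equal $2\beta/(1-\beta^2)$. The matrix $\Gamma_{\mathcal A,\mathcal A}$ has unit diagonal and off-diagonal entry $-\beta^2$, and $\Gamma_{e,\mathcal A}=0$ for $e\notin\mathcal A$. Thus the pair belongs to $\mathcal P(s,\beta)$ for small $\beta$.

With identity transformations, the Kullback–Leibler divergence of the data from the fully independent model is $-m\log(1-\beta^2)\le2m\beta^2$. There are $\binom d2$ distinct supports. By Fano's inequality, every procedure fails with probability at least $1/2$ on one of these pairs when $\beta\le c\sqrt{\log d/m}$. ∎
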